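# Rerouted projection inequalities for capacitated hub location with single assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacitated hub location with single assignment, every node is attached to one hub, and a backbone network carries the traffic between hubs. Labbé, Yaman and Gourdin bounded this traffic from below by their strengthened projection inequalities. We embed these in a larger family and measure its strength. A subfamily yields a linear relaxation of polynomial size. When the hub variables are integral, its fractional assignment is an average of assignments that exceed linear capacities by a factor of at most $2+\varepsilon$, and quadratic capacities by at most $4+2\varepsilon$. At every hub, their average backbone traffic is $O(\varepsilon^{-1}\log(b+1))$ times its value in the relaxation, where $b$ is the largest number of nodes fitting the linear capacity. The logarithm is best possible for the whole family, whereas the earlier inequalities give no finite factor under any constant capacity excess. Under additional assumptions on the costs, we also round the hub variables.

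**Key words.** Hub location – Valid inequalities – Integrality gap – Randomized rounding

## 1. Introduction

Hubs collect the traffic of the nodes attached to them and exchange it over a backbone network. In the single assignment problem, one chooses the hubs and attaches each node to exactly one of them, at minimum installation, access and backbone cost.

The capacity of a hub can be counted in two ways. In the *linear capacitated* problem (LHL), it limits the demand of the attached nodes. In the *quadratic capacitated* problem (QHL), the backbone traffic of the hub is counted as well. In both cases, capacities force communicating nodes onto different hubs, and a good relaxation must detect the resulting traffic.

Labbé, Yaman and Gourdin [11] studied the polyhedra of these problems. Their *strengthened projection inequalities* [11, Theorem 3] use the capacities to bound the traffic across a backbone cut. Together with cover inequalities, they were the most useful additional cuts in that paper's experiments. The theorem establishes validity but gives no guarantee of strength. Labbé and Yaman [10] obtained further inequalities, including facets, for the uncapacitated problem.

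Our purpose is to extend that theorem to a family with a guarantee. We apply the capacity argument to artificial demands routed along paths of the traffic graph. For integral hub variables and a constant enlargement of the capacities, the new inequalities underestimate the backbone traffic of each hub by at most a logarithmic factor, and this order is exact. The inequalities of [10, 11] can give the bound zero when a constant fraction of all traffic must use the backbone. Our guarantee is hub by hub, not arc by arc. Section 5 shows what it implies for costs.

The closest results come from graph partitioning. Knapsack tree inequalities [6], spreading metrics [5] and multicommodity flow bounds [15] all propagate a size restriction along paths. The spreading condition that we derive is of the type used by Bansal et al. [2], and Lee [12] obtained a ratio logarithmic in the part size. For the uniform metric with assignment costs and $k$ capacitated labels, Naor and Schwartz [13] obtained ratio $O(\log n)$ with capacity excess $O(\log k)$. Our method reduces this excess to a constant. Its rounding tools are adapted from [4, 7, 8, 9].

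Section 2 formulates QHL, and Section 3 describes its variants. Section 4 presents the inequalities and the bounds on their strength. Section 5 gives a rounding algorithm.

## 2. Problem definition and formulation

Let $I$ be a set of $n\ge2$ nodes and $A=\{(i,m)\in I\times I:i\ne m\}$. The traffic from $i$ to $m$ is $t_{im}\ge0$, with $t_{ii}=0$. Put $w_{im}=t_{im}+t_{mi}$ and $w_i=\sum_m w_{im}$. Every hub has capacity $M>0$, and node $i$ has a demand $a_i$ with $w_i\le a_i\le M$. For $B\subseteq I$, let
$$a(B)=\sum_{i\in B}a_i,\qquad \delta(B)=\sum_{i\in B}\sum_{m\notin B}w_{im}.$$
Since $w_i\le a_i$, we have $\delta(B)\le a(B)$, and $a(B)+\delta(B)$ is nondecreasing in $B$.

Assigning $i$ to $j$ costs $C_{ij}\ge0$, where $C_{jj}$ is the installation cost. A unit of traffic on arc $(j,l)$ costs $R_{jl}\ge0$. With assignment variables $x_{ij}$ and traffic variables $z_{jl}$, the formulation of QHL in [11] is
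$$\min\ \sum_{i,j}C_{ij}x_{ij}+\sum_{(j,l)\in A}R_{jl}z_{jl}\tag{1}$$
$$\text{s.t.}\quad \sum_j x_{ij}=1\qquad\forall i\in I\tag{2}$$
$$0\le x_{ij}\le x_{jj}\qquad\forall i,j\in I\tag{3}$$
$$z_{jl}\ge\sum_{(i,m)\in K}t_{im}(x_{ij}+x_{ml}-1)\qquad\forall (j,l)\in A,\ K\subseteq A\tag{4}$$
$$\sum_i a_ix_{ij}+\sum_{i,m}w_{im}x_{ij}(1-x_{mj})\le Mx_{jj}\qquad\forall j\in I\tag{5}$$
$$x_{ij}\in\{0,1\}\qquad\forall i,j\in I.\tag{6}$$
For binary $x$, constraints (4) say that $z_{jl}\ge\sum_{i,m}t_{im}x_{ij}x_{ml}$.

We call $x_{jj}$ the *hub variables* and write
$$x_i(S)=\sum_{j\in S}x_{ij},\qquad z(S,T)=\sum_{j\in S}\sum_{l\in T}z_{jl},\qquad Z_j=\sum_{l\ne j}(z_{jl}+z_{lj}).$$
An assignment is also viewed as a map $\sigma:I\to I$ that fixes every hub. When $z$ is its actual traffic, $Z_j=\delta(\sigma^{-1}(j))$.

## 3. Variants of the problem

*Linear capacities.* LHL is obtained by replacing (5) with
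$$\sum_i a_ix_{ij}\le Mx_{jj}\qquad\forall j\in I.\tag{7}$$

*No capacities.* The uncapacitated problem UHL is obtained by deleting (5).

Denote the convex hulls of the three feasible sets by $P_{QH}(M)$, $P_{LH}(M)$ and $P_{UH}$. As $\delta(B)\le a(B)$,
$$P_{QH}(M)\subseteq P_{LH}(M)\subseteq P_{QH}(2M)\subseteq P_{UH}.$$

Throughout, we fix $\varepsilon\in(0,1/2]$ and set
$$\eta=\frac{\varepsilon}{1+\varepsilon},\qquad b=\max\{|B|:a(B)\le M\},\qquad h=\sum_{s=1}^{2b+1}\frac1s,\qquad \Gamma=11+\frac{8h}{\varepsilon}.$$
Thus $1/(1-\eta)=1+\varepsilon$ and $\Gamma=O(\varepsilon^{-1}\log(b+1))$.

## 4. Valid inequalities and their strength

### 4.1. Rerouted Projection Inequalities

Let $S,T\subseteq I$ be disjoint, let $I_S\subseteq I$, and choose $I_i\subseteq I$ for each $i\in I_S$. The strengthened projection inequality of [11] is
$$z(S,T)\ge\sum_{i\in I_S}\Big[\sum_{m\in I_i}t_{im}x_m(T)-\tau_i\big(1-x_i(S)\big)\Big].\tag{8}$$
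Here $\tau_i$ is the largest traffic from $i$ to a union of $|T|$ disjoint sets $B\subseteq I_i$, each with $a(B)+\delta(B)\le M$. So capacities matter in (8) only when the destinations of a single origin do not fit into $T$. We remove this restriction.

For $\theta\in\{0,1\}$, a *$\theta$-rerouting* gives a weight $\lambda_P\ge0$ to each simple directed path $P$ of $(I,A)$ with at least one arc, subject to
$$\sum_{P\ni(u,v)}\lambda_P\le t_{uv}+\theta t_{vu}\qquad\forall(u,v)\in A.$$
Let $t'_{im}$ be the total weight of the paths from $i$ to $m$. Let $\nu_v$ be the total weight of the paths having $v$ as an interior node.

**Theorem 1.** *Let $Y\in\{L,Q\}$, let $S,T\subseteq I$ be disjoint, and let $\lambda$ be a $\theta$-rerouting. For each $i$, suppose that $\tau_i\ge\sum_m t'_{im}x_m(T)$ for every feasible assignment $x$ of YHL with $x_i(S)=0$. Then the rerouted projection inequality*
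$$z(S,T)+\theta z(T,S)+\sum_v\nu_v\big(1-x_v(S\cup T)\big)\ge\sum_i\Big[\sum_m t'_{im}x_m(T)-\tau_i\big(1-x_i(S)\big)\Big]\tag{9}$$
*is valid for $P_{YH}(M)$. For $Y=Q$, the family contains every inequality (8).*

*Proof.* Take a feasible solution, and let $U$ and $V$ be the sets of nodes assigned to $S$ and to $T$. The $i$th bracket equals $\sum_{m\in V}t'_{im}$ if $i\in U$ and is nonpositive otherwise. Hence the right side is at most the weight of the paths from $U$ to $V$.

Such a path contains an arc from $U$ to $V$ or has an interior node outside $U\cup V$. Paths of the first kind weigh at most
$$\sum_{u\in U}\sum_{v\in V}(t_{uv}+\theta t_{vu})\le z(S,T)+\theta z(T,S).$$
Paths of the second kind weigh at most $\sum_{v\notin U\cup V}\nu_v$. This proves (9).

To obtain (8), take $\theta=0$ and give weight $t_{im}$ to the one-arc path $(i,m)$ for $i\in I_S$ and $m\in I_i\setminus\{i\}$. Set $\tau_i=0$ outside $I_S$. The coefficients $\tau_i$ of (8) are admissible because $a(B)+\delta(B)$ is nondecreasing. □

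A subfamily suffices for our guarantee. Let
$$Y_i=\Big\{y\in[0,1]^{I\setminus\{i\}}:\sum_{m\ne i}a_my_m\le M-a_i\Big\}.$$
Taking $S=I\setminus\{j\}$, $T=\{j\}$ and $\theta=1$ gives the *hub inequalities*
$$Z_j\ge\sum_i\Big[\sum_m t'_{im}x_{mj}-\tau_ix_{ij}\Big],\qquad\text{where }\tau_i=\max_{y\in Y_i}\sum_{m\ne i}t'_{im}y_m.\tag{10}$$
Their coefficients require only continuous knapsack problems. Let $L(M)$ be the set of $(x,z)$ with $z\ge0$ that satisfy (2), (3), (7) and all hub inequalities. By Theorem 1, $P_{LH}(M)\subseteq L(M)$.

*Example 1.* Place $n\ge2b+1$ nodes on a cycle, with $t_{i,i+1}=1$ and no other traffic. Let $a_i=2$ and $M=2b$. Give weight $\lambda=2/(b(b+1))$ to every path along the cycle, in either direction, with at most $b$ arcs. Each arc of the cycle lies on $b(b+1)/2$ of these paths, and $\tau_i=(b-1)\lambda$. Inequality (10) becomes $Z_j\ge(2/b)\sum_i x_{ij}$. Summing over $j$ shows that the total backbone traffic is at least $n/b$. This is the exact minimum for LHL when $b$ divides $n$. □

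**Proposition 1.** *Let $x\ge0$ and $j\in I$. All inequalities (10) for $j$ hold if and only if there are $d^j,y^j\in\mathbb R_+^A$ with*
$$\sum_{(u,v)\in A}w_{uv}d^j_{uv}\le Z_j,\qquad d^j_{im}\le d^j_{iu}+d^j_{um},\qquad d^j_{im}\ge x_{mj}-y^j_{im},\tag{11}$$
$$y^j_{im}\le x_{ij},\qquad \sum_{m\ne i}a_my^j_{im}\le(M-a_i)x_{ij},\tag{12}$$
*where each constraint ranges over all distinct values of its free indices among $i,u,m$. Hence $L(M)$ has an extended formulation with $O(n^3)$ variables and $O(n^4)$ constraints.*

*Proof.* The right side of (10) is the minimum of $\sum_{(i,m)\in A}t'_{im}(x_{mj}-y^j_{im})$ over the nonnegative solutions of (12). This expression is affine in each of $\lambda$ and $y^j$, and both range over polytopes. So the maximum over $\lambda$ and the minimum over $y^j$ can be exchanged.

For fixed $y^j$, linear programming duality shows that the maximum equals the least value of $\sum w_{uv}d_{uv}$ over lengths $d\ge0$ under which every $i$–$m$ path has length at least $x_{mj}-y^j_{im}$. Replacing $d$ by its shortest path distances preserves this condition and does not increase the value. This gives (11). □

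In particular, optimization and separation over $L(M)$ take polynomial time.

### 4.2. An Upper Bound on the Gap

We round in three steps. We split the nodes into small clusters, construct a random assignment for each cluster, and coordinate these assignments to control the loads. The first step uses the random partition of Calinescu, Karloff and Rabani [4], with a radius that depends on the center.

Fix $(x,z)\in L(M)$ and solutions of (11)–(12). For $c\in\mathbb R_+^I$, define
$$\rho_i=\sum_jc_jx_{ij},\qquad D_{uv}=\sum_jc_j(d^j_{uv}+d^j_{vu}),\qquad D_{uu}=0.$$
Then $D$ is a semimetric. Since (11) and (12) give $d^j_{im}\ge x_{mj}-x_{ij}$, we have
$$|\rho_u-\rho_v|\le\sum_jc_j|x_{uj}-x_{vj}|\le D_{uv},\qquad \sum_{\{u,v\}}w_{uv}D_{uv}\le\sum_jc_jZ_j.\tag{13}$$

**Proposition 2.** *There is a random partition $\Pi$ of $I$ into clusters $Q$ with $a(Q)\le(1+\varepsilon)M$ such that, for all $u,v$,*
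$$(\rho_u+\rho_v)\Pr[\Pi\text{ separates }u,v]\le(1+8h/\varepsilon)D_{uv}.$$

*Proof.* For $m\ne i$,
$$y^j_{im}\ge x_{mj}-d^j_{im}\ge x_{ij}-d^j_{mi}-d^j_{im}.$$
Thus $\sum_jc_jy^j_{im}\ge(\rho_i-D_{im})^+$. Using (12) and adding the term $m=i$, we obtain the spreading condition
$$\sum_{m\in I}a_m(\rho_i-D_{im})^+\le M\rho_i.\tag{14}$$

Nodes with $\rho_i=0$ form singleton clusters. Call the other nodes *centers*, and order them uniformly at random. Independently, draw $\alpha$ uniformly from $[0,\eta]$. Center $i$ *covers* $u$ if $D_{iu}\le\alpha\rho_i$. Each node $u$ with $\rho_u>0$ joins the cluster of the first center that covers it. Such a center exists, since $u$ covers itself. By (14), each cluster has demand at most $M/(1-\eta)$.

If $\min\{\rho_u,\rho_v\}=0$, the required inequality follows from (13). Otherwise, let $E_u$ be the event that the first center covering $u$ does not cover $v$, and define $E_v$ symmetrically. Separation implies $E_u$ or $E_v$.

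Only centers in $N_u=\{i:\rho_i>0,\ D_{iu}\le\eta\rho_i\}$ can cover $u$. For $i\in N_u$, (13) gives
$$(1-\eta)\rho_i\le\rho_u\le(1+\eta)\rho_i,$$
so $D_{iu}\le\varepsilon\rho_u\le\rho_u/2$. By (14) at $u$, we get $a(N_u)\le2M$. Any $b+1$ nodes have demand above $M$, and therefore $|N_u|\le2b+1$.

Sort $N_u$ by nondecreasing $D_{iu}/\rho_i$, and let $i$ be its $s$th element. The probability over $\alpha$ that $i$ covers $u$ but not $v$ is at most
$$\frac{D_{uv}}{\eta\rho_i}\le\frac{(1+\eta)D_{uv}}{\eta\rho_u}\le\frac{2D_{uv}}{\varepsilon\rho_u}.$$
For such an $\alpha$, the first $s$ elements all cover $u$, and $i$ precedes the others in the random order with probability $1/s$. Hence $\Pr[E_u]\le2hD_{uv}/(\varepsilon\rho_u)$, and likewise for $v$. The result follows from $\rho_u+\rho_v\le D_{uv}+2\min\{\rho_u,\rho_v\}$. □

For $r\in\mathbb R_+^I$, put $r(j,l)=r_j+r_l$ if $j\ne l$, and $r(j,j)=0$. The next statement is known, with a better constant, from Kuroki and Matsui [9], who build on Kleinberg and Tardos [8]. We include a short proof.

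**Proposition 3.** *Let $x\ge0$ satisfy (2), and let $r\in\mathbb R_+^I$. There is a random map $\sigma:I\to I$ with $\Pr[\sigma(i)=j]=x_{ij}$ and*
$$\mathbb E\,r(\sigma(u),\sigma(v))\le10\sum_jr_j|x_{uj}-x_{vj}|\qquad\forall u,v\in I.$$

*Proof.* Round each positive $r_j$ up to a power of two. It suffices to prove the factor 5 for the rounded values. Draw $\xi$ uniformly from $(0,1)$, and independent exponential variables $e_j$ of rate one. Let $s_i$ be the least $s$ with $x_i(\{j:r_j\le s\})\ge\xi$. Let $\sigma(i)$ minimize $e_j/x_{ij}$ among the $j$ with $r_j=s_i$ and $x_{ij}>0$. The marginals are $x_{ij}$.

If $s_u\ne s_v$, then $s_u+s_v\le3|s_u-s_v|$. Moreover,
$$\mathbb E|s_u-s_v|=\int_0^\infty\Big|\sum_{j:r_j>s}(x_{uj}-x_{vj})\Big|\,ds\le\sum_jr_j|x_{uj}-x_{vj}|.$$
This case contributes the factor 3.

Now fix a class $J=\{j:r_j=s\}$, and put $\mu=\sum_{j\in J}\max\{x_{uj},x_{vj}\}$. The event $s_u=s_v=s$ has probability at most $\mu$. Given this event, both nodes choose $j$ whenever
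$$\frac{e_j}{\min\{x_{uj},x_{vj}\}}<\frac{e_l}{\max\{x_{ul},x_{vl}\}}\qquad\forall l\in J\setminus\{j\}.$$
This has probability at least $\min\{x_{uj},x_{vj}\}/\mu$. So the choices differ with conditional probability at most $\sum_{j\in J}|x_{uj}-x_{vj}|/\mu$, at cost $2s$. Summing over the classes contributes the factor 2. □

The third step is a randomized form of the rounding argument of Karp et al. [7].

**Proposition 4.** *Let $a'\in\mathbb R_+^I$ and $W>0$, and let $\Pi$ be a partition of $I$ with $a'(Q)\le W$ for all clusters $Q$. For every random map $\sigma^0:I\to I$, there is a random map $\sigma$ whose restriction to each cluster is distributed as that of $\sigma^0$, and which always satisfies*
$$a'(\sigma^{-1}(j))\le\mathbb E\,a'\big((\sigma^0)^{-1}(j)\big)+W\qquad\forall j\in I.$$
*It can be sampled with a number of arithmetic operations polynomial in $n$ and the size of the support of $\sigma^0$.*

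*Proof.* An *option* $o$ is a cluster together with a possible restriction of $\sigma^0$ to it. Let $v_{oj}$ be the $a'$-weight that $o$ sends to $j$, so that $\sum_jv_{oj}\le W$. Initially, let $q_o$ be the probability of $o$. We modify $q$, keeping its sum on each cluster equal to one.

Let $F=\{o:0<q_o<1\}$ be nonempty, and let $f$ be the number of clusters with an option in $F$. Call $j$ *active* if
$$\sum_{o\in F}v_{oj}(1-q_o)>W$$
holds now and has held at every earlier step. Since $\sum_{o\in F}(1-q_o)=|F|-f>0$, fewer than $|F|-f$ indices are active. Hence some nonzero direction supported on $F$ preserves the $f$ cluster sums and the loads $\sum_ov_{oj}q_o$ of all active $j$.

Take the maximal segment through $q$ in this direction within the unit cube. Move to a random endpoint, with probabilities chosen so that the mean is $q$. The set $F$ shrinks at each step. At the end, one option is selected per cluster, with the original probabilities.

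When $j$ first fails to be active, its load still has its initial value. Afterwards it can increase by at most $\sum_{o\in F}v_{oj}(1-q_o)\le W$. □

We can now prove the main result. The vector $x$ is preserved exactly, and the traffic bound holds at all hubs simultaneously.

**Theorem 2.** *Let $(x,z)\in L(M)$ have integral hub variables. Then there is $z'$ such that*
$$(x,z')\in P_{LH}\big((2+\varepsilon)M\big)\subseteq P_{QH}\big((4+2\varepsilon)M\big)\qquad\text{and}\qquad Z'_j\le\Gamma Z_j\quad\forall j\in I.$$

*Proof.* Fix $r\in\mathbb R_+^I$. Draw $\Pi$ from Proposition 2 with $c=r$. Apply Proposition 4, with $a'=a$ and $W=(1+\varepsilon)M$, to the distribution of Proposition 3.

For every $\Pi$, the resulting map $\sigma$ has marginals $x$. By (3) and the integrality of the hub variables, it fixes every hub and sends every node to a hub. By (7), its loads are at most $(2+\varepsilon)M$.

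Condition on $\Pi$. If $u$ and $v$ share a cluster, then $\mathbb E\,r(\sigma(u),\sigma(v))\le10D_{uv}$ by (13). Otherwise this expectation is at most $\mathbb E\,r_{\sigma(u)}+\mathbb E\,r_{\sigma(v)}=\rho_u+\rho_v$. Averaging over $\Pi$ gives
$$\mathbb E\sum_jr_j\delta(\sigma^{-1}(j))=\sum_{\{u,v\}}w_{uv}\,\mathbb E\,r(\sigma(u),\sigma(v))\le\Gamma\sum_{\{u,v\}}w_{uv}D_{uv}\le\Gamma\sum_jr_jZ_j.$$

Consider the polyhedron
$$G=\{Z':(x,z')\in P_{LH}((2+\varepsilon)M)\}+\mathbb R_+^I.$$
For every $r\ge0$, we have found a point $Z'\in G$ with $r\cdot Z'\le r\cdot\Gamma Z$. Every valid inequality $r\cdot Z'\ge r_0$ for $G$ has $r\ge0$. So none of them cuts off $\Gamma Z$, and $\Gamma Z\in G$. □

The logarithm disappears if all inequalities for a single hub are available. We make no claim of efficient separation for this larger system.

**Proposition 5.** *Let $(x,z)$ satisfy (2) and (3) and have integral hub variables. Suppose that, for each $j$, it satisfies every valid inequality for $P_{LH}(M)$ that involves only $(x_{ij})_{i\in I}$ and $Z_j$. Then some $(x,z')\in P_{LH}(2M)$ has $Z'_j\le12Z_j$ for all $j$.*

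*Proof.* For each $j$, the hypothesis gives a distribution $\mu_j$ on sets $B$ with $a(B)\le M$ such that $\mu_j(i\in B)=x_{ij}$ and $\mathbb E\,\delta(B)\le Z_j$. Given $r\ge0$, put
$$\rho_i=\sum_jr_jx_{ij},\qquad D_{uv}=\sum_jr_j\,\mu_j\big(|B\cap\{u,v\}|=1\big).$$
Then (13) holds with $c=r$.

Give each set $B$ an independent exponential clock of rate $\sum_jr_j\mu_j(B)$. Each node with $\rho_i>0$ joins the earliest set containing it, and the other nodes stay alone. Clusters have demand at most $M$. If $\rho_u+\rho_v>0$, the nodes $u,v$ are separated only when the earliest set meeting $\{u,v\}$ contains just one of them. This has probability at most $D_{uv}/\max\{\rho_u,\rho_v\}$. The proof of Theorem 2 now applies with $W=M$ and factor $10+2$. □

### 4.3. Lower Bounds on the Gap

Let $\mathcal E$ consist of the following inequalities.

1. All valid inequalities for $P_{UH}$. These include the projection inequalities of [11] and the inequalities of [10].
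2. All valid inequalities for $P_{QH}(M)$ with at most one traffic variable. These include the concentrator location facets and the step inequalities [11, Theorems 1 and 5].
3. All inequalities $z(S,T)\ge\sum_if_i(x)$ where $f_i$ is affine and $f_i(x)\le\sum_mt_{im}x_i(S)x_m(T)$ for every feasible assignment of QHL. These include (8) and its lifted versions [11, Theorem 4].
4. The traffic bound inequalities [11, Theorem 2]. They read $\sum_{l\ne j}z_{jl}\ge\sum_i\beta_{ij}x_{ij}$, where $\beta_{ij}$ is the least traffic from $i$ to $I\setminus B$ over sets $B\supseteq\{i,j\}$ with $a(B)+\delta(B)\le M$. The analogous inequalities for incoming traffic are included.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\kappa\ge1$ and every sufficiently large integer $g$, there are an instance with $b=12\cdot2^g+2$ and total traffic $3N>0$, and a vector $x$ with integral hub variables satisfying (2), (3) and (7), such that:*

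*(i) every point of $P_{LH}(\kappa M)$ has total backbone traffic at least $c_0N$;*

*(ii) the point $(x,0)$ satisfies $\mathcal E$;*

*(iii) some $z\ge0$ with $\sum_{(j,l)\in A}z_{jl}=3N/g$ makes $(x,z)$ satisfy $\mathcal E$ and all inequalities (9).*

*Proof.* Put $k=\lceil12\kappa\rceil$, $s=3\cdot2^g$ and $N=ks$. By [3], there is $c_0>0$ such that, for every large even $N$, some cubic graph on $N$ nodes has at least $c_0|B|$ edges leaving each set $B$ with $|B|\le N/2$. Call its nodes *terminals*. Set $t_{uv}=t_{vu}=1$ on its edges and $t=0$ elsewhere. Add a set $H$ of $k$ nodes without traffic.

Let $a_i=6$ for all nodes and $M=12(2s+1)$. Then $b=4s+2$, and any $2s+1$ nodes fit the quadratic capacity. Set $x_{jj}=1$ for $j\in H$, and $x_{ij}=1/k$ for terminals $i$ and $j\in H$.

*(i)* With capacity $\kappa M$, a hub receives at most $\kappa(4s+2)\le N/2$ terminals. Summing the outgoing traffic over all hubs gives at least $c_0N$.

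*(ii)* Assigning all terminals to one uniformly random hub of $H$ shows that $(x,0)\in P_{UH}$. This settles class 1.

For a terminal $i$, at most $s$ terminals lie within graph distance $g$ of $i$. Split the terminals into $k$ groups of size $s$, with all of those in one group. Assign the groups to $H$ by a uniformly random bijection. The resulting assignment $X^i$ is feasible for QHL, and $\mathbb EX^i=x$. For $i\in H$, let $X^i$ be any one of these random assignments. Under $X^i$, no traffic from $i$ uses the backbone. Hence $f_i(x)=\mathbb Ef_i(X^i)\le0$, which settles class 3.

For distinct $j,l\in H$, modify $X^i$ by putting the two groups at $j$ and $l$ together on one of these hubs, each with probability $1/2$. The assignment remains feasible, has mean $x$, and puts no traffic on $(j,l)$. Arcs with an end outside $H$ carry no traffic anyway. This settles class 2.

Finally, any nodes $i,j$ together with the neighbors of $i$ fit on one hub. So all coefficients $\beta_{ij}$ in class 4 vanish.

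*(iii)* Set $z_{jl}=3N/(gk(k-1))$ for distinct $j,l\in H$, and $z_{jl}=0$ otherwise. Increasing $z$ preserves all inequalities in $\mathcal E$. Consider an inequality (9), and put
$$\pi=\frac{|S\cap H|\,|T\cap H|}{k(k-1)}.$$
Its $i$th bracket is affine and is at most $\sum_mt'_{im}X_i(S)X_m(T)$ at each feasible assignment $X$. We average this bound over $X=X^i$.

Paths of positive weight lie in the cubic graph. For terminals $i,m$, the expectation of $X_i(S)X_m(T)$ is at most $\pi$, and it is zero if their distance is at most $g$. The $3N$ arcs of the graph each admit path weight $1+\theta$. So the right side of (9) at $x$ is at most
$$\pi\sum_{P:\,|P|>g}\lambda_P\le\pi\,\frac{3N(1+\theta)}{g}=z(S,T)+\theta z(T,S),$$
where $|P|$ counts arcs. The remaining term on the left of (9) is nonnegative. □

Thus, for any constant capacity excess, Theorem 2 fails for $\mathcal E$ with every finite factor. For the rerouted inequalities, even together with $\mathcal E$, the factor must be at least $c_0g/3=\Omega(\log b)$.

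The constant 2 in the linear capacity bound is also best possible for $L(M)$. Take $k$ hubs of demand zero and $k+1$ other nodes of demand $kM/(k+1)$, with no traffic. Spreading these nodes uniformly over the hubs gives a point of $L(M)$. Every assignment to these hubs has a load of at least $2kM/(k+1)$.

## 5. A rounding algorithm for LHL and QHL

### 5.1. Rounding the Hub Variables

We now allow fractional hub variables. Suppose that $r\in\mathbb R_+^I$ and $\Delta\ge1$ are given with
$$r_j+r_l\le R_{jl}\le\Delta(r_j+r_l)\qquad\forall(j,l)\in A.\tag{15}$$
Uniform and star-shaped routing costs have $\Delta=1$. Any positive costs satisfy (15) with $\Delta=R_{\max}/R_{\min}$, the ratio of the largest to the smallest arc cost.

Number the nodes so that $r_1\ge\dots\ge r_n$, and put $\Lambda=\lceil2\eta^{-2}\ln(n/\eta)\rceil$.

**Algorithm 1** Round $(x,z)\in L(M)$

1. Put each $j$ into $H$ independently with probability $p_j=\min\{1,\Lambda x_{jj}\}$. Set $\gamma_j=1/p_j$ on $H$ and $\gamma_j=0$ elsewhere. Redraw until $\sum_j\gamma_jx_{ij}\ge1-\eta$ for all $i$.
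2. Set $\bar x_{ij}=(1+\varepsilon)\min\{\gamma_jx_{ij},\,(1-\eta-\sum_{l<j}\gamma_lx_{il})^+\}$. Set $a'_i=0$ on $H$ and $a'_i=a_i$ elsewhere.
3. Draw $K_0=\lceil3n^2/\varepsilon^3\rceil$ independent maps from Proposition 3 for $\bar x$ and $r$. Redraw the sample until its average $a'$-load at every $j$ is at most $\sum_ia'_i\bar x_{ij}+\varepsilon M$.
4. Draw $\Pi$ from Proposition 2 for $(x,z)$ and $c_j=\gamma_jr_j$. Apply Proposition 4 to the uniform distribution on the sample, with $W=(1+\varepsilon)M$, to obtain $\sigma$.
5. Reset $\sigma(j)=j$ for all $j\in H$.

**Theorem 4.** *Assume (15), and let $(x,z)\in L(M)$. Algorithm 1 runs in expected time polynomial in the input size and $1/\varepsilon$. Its output is feasible for LHL with capacity $(2+3\varepsilon)M$ and for QHL with capacity $(4+6\varepsilon)M$. Its expected cost is at most*
$$(1+\varepsilon)^3\Big[\sum_{i\ne j}C_{ij}x_{ij}+\Lambda\sum_j(C_{jj}+R_{\max}w_j)x_{jj}+2\Gamma\Delta\sum_{(j,l)\in A}R_{jl}z_{jl}\Big].$$
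*If the hub variables are integral, the middle term can be replaced by $\sum_jC_{jj}x_{jj}$.*

*Proof.* In one trial of Step 1, the sum $\sum_j\gamma_jx_{ij}$ has mean one. Its nonconstant terms are independent and lie in $[0,1/\Lambda]$. By the Chernoff bound, it falls below $1-\eta$ with probability at most $e^{-\Lambda\eta^2/2}\le\eta/n$. A trial therefore succeeds with probability at least $1-\eta$. Conditioning on success multiplies nonnegative expectations by at most $1+\varepsilon$, so
$$\mathbb E\gamma_j\le1+\varepsilon,\qquad\Pr[j\in H]\le(1+\varepsilon)\Lambda x_{jj}.\tag{16}$$

Fix $H$. The vector $\bar x$ satisfies (2), and $\bar x_{ij}\le(1+\varepsilon)\gamma_jx_{ij}$. We also have
$$\sum_jr_j|\bar x_{uj}-\bar x_{vj}|\le2(1+\varepsilon)\sum_j\gamma_jr_j|x_{uj}-x_{vj}|.\tag{17}$$
To see this, consider the map $\psi_j(y)=\min\{y_j,(1-\eta-\sum_{l<j}y_l)^+\}$ on nonnegative vectors. Raising $y_l$ by $\beta$ leaves earlier coordinates unchanged and raises $\psi_l$ by at most $\beta$. Later coordinates can only fall, by at most $\beta$ in total, because $\sum_j\psi_j$ does not fall. As $r$ is nonincreasing, the $r$-weighted change is at most $2r_l\beta$. Changing one coordinate at a time proves (17).

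For $j\in H$, constraint (7) and $x_{jj}\le p_j$ give
$$\sum_ia'_i\bar x_{ij}\le(1+\varepsilon)(M-a_j).$$
Nodes outside $H$ receive nothing. The load of one sampled map at $j$ lies in $[0,nM]$, so its variance is at most $(1+\varepsilon)nM^2$. By Chebyshev's inequality, a trial of Step 3 fails with probability at most $(1+\varepsilon)n^2/(K_0\varepsilon^2)\le\eta$. This proves the time bound. The final load of hub $j$ is at most
$$(1+\varepsilon)(M-a_j)+\varepsilon M+(1+\varepsilon)M+a_j\le(2+3\varepsilon)M.$$

Given $H$ and $\Pi$, consider any nonnegative function of the restriction of $\sigma$ to one cluster before Step 5. Its expectation is at most $1+\varepsilon$ times its expectation under Proposition 3, the loss coming from Step 3. Hence, given $H$, the expected access cost is at most $(1+\varepsilon)^2\sum_{i\ne j}C_{ij}\gamma_jx_{ij}$. Using (13), (17) and Proposition 2 as in the proof of Theorem 2, we also get
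$$\mathbb E\big[r(\sigma(u),\sigma(v))\mid H\big]\le(1+\varepsilon)^2\Big(21+\frac{8h}{\varepsilon}\Big)D_{uv}\le2(1+\varepsilon)^2\Gamma D_{uv}.$$
By (13) and (15), the conditional expected routing cost before Step 5 is at most $2(1+\varepsilon)^2\Gamma\Delta\sum_j\gamma_jr_jZ_j$.

Installing hub $j$ costs $C_{jj}$, and resetting $\sigma(j)$ adds at most $R_{\max}w_j$ to the routing cost. The cost bound now follows from (16) and $\sum_jr_jZ_j\le\sum R_{jl}z_{jl}$. If the hub variables are integral, then $H=\{j:x_{jj}=1\}$ and Step 5 changes nothing. □

**Corollary 1.** *Fix $\varepsilon$ and assume (15). With the capacity enlargements of Theorem 4, LHL and QHL admit randomized polynomial-time approximation ratios*

*(i) $O(\Delta\log(b+1))$ if the hubs are prescribed;*

*(ii) $O(\log n+\Delta\log(b+1))$ if $C_{jj}\ge R_{\max}w_j$ for all $j$.*

*The comparison is with the optimum for the original capacity $M$.*

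*Proof.* Minimize (1) over $L(M)$, fixing the hub variables in case (i), and apply Theorem 4. □

Case (i) contains the uniform balanced labeling problem of [13], in which each label may receive $\ell$ vertices. Represent labels by prescribed hubs, take $a_i=1$ and $M=\ell+1$, and scale the traffic so that $w_i\le1$, scaling $R$ inversely. The ratio is $O(\varepsilon^{-1}\log(\ell+1))$, and each label receives at most $(2+3\varepsilon)\ell+2$ vertices.

### 5.2. The Assumptions on the Costs

Neither the dependence on $\Delta$ nor the condition on the installation costs can simply be omitted. Andrews et al. [1] proved an obstruction of the first kind for capacitated metric labeling.

**Proposition 6.** *Fix $\kappa\ge1$. Given an LHL instance of optimal value zero, it is NP-hard to find an assignment of cost zero that fits capacity $\kappa M$. This holds in each of the following cases:*

*(i) $R$ is symmetric and satisfies the triangle inequality, and $C_{jj}\ge R_{\max}w_j$ for all $j$;*

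*(ii) $R_{jl}=1$ on all arcs, and $C$ is an arbitrary nonnegative matrix.*

*Proof.* *(i)* In vector scheduling, jobs are vectors in $[0,1]^d$. They are placed on identical machines so as to minimize the largest load in any coordinate. When $d$ is part of the input, approximation within any constant is NP-hard [14, Theorem 1.3].

Create a hub of demand zero for each machine and coordinate. Create a node for each positive coordinate of each job, with that value as its demand. Join the nodes of a job by positive traffic, small enough that $w_i\le a_i$. Set $R=0$ between hubs of the same machine and $R=1$ elsewhere. Installing one of these hubs, or assigning a node to a hub of its coordinate, costs zero. All other entries of $C$ equal one.

Assignments of cost zero correspond to schedules with the same loads. Repeatedly doubling $M$, starting from the largest job entry, would therefore give a $2\kappa$-approximation.

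*(ii)* Given a formula in conjunctive normal form, create a node for every literal and every clause. Put positive traffic between complementary literals, and make the capacity redundant. Assigning a literal to itself or its complement costs zero, as does assigning a clause to one of its literals. All other entries of $C$ equal one. In a solution of cost zero, exactly one literal of each complementary pair is a hub. Such a solution exists exactly when the formula is satisfiable. □
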